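\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\decmin}{\operatorname{decmin}}
\newcommand{\argmin}{\arg\min}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MM}{M$_{2}$}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Sharp Error Bounds for the Convex Formulation of\\
Decreasing Minimization on Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
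\maketitle

\begin{abstract}
The decreasingly minimal elements of a subset of $\ZZ^n$ are the minimizers of
$\sum_i\varphi(x_i)$ when $\varphi(k+1)\ge n\varphi(k)>0$.
We determine what is lost on an integrally convex set if the factor $n$ is lowered.
For an integer factor $c$ with $3\le c<n$, the largest possible $\ell_\infty$-distance
from a minimizer to the set of decreasingly minimal elements is exactly
$\max\{1,\lfloor (n-1)/(c+1)\rfloor\}$.
For $\varphi(k)=c^k$ with any fixed real $c>1$, the distance is at most $n/\gamma(c)$,
and we construct intersections of two M-convex sets that attain this bound
asymptotically. The function $\gamma$ is a devil's staircase.
In the limit $c\to1$ we obtain the bound $(\ln 4/9)\,n/\beta$, with the best possible
constant, for the minimizer of $\sum_i e^{\beta x_i}$ on an integral box-TDI polytope.
\end{abstract}

\section{Introduction}
\label{SCintro}

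Our subject is the replacement of decreasing minimization by the minimization of a
convex function. Throughout, $n\ge2$ and $N=\{1,\ldots,n\}$.
Write $x\dn_k$ for the $k$th largest component of $x\in\RR^n$, and write
$x<_{\rm dec}y$ if $(x\dn_1,\ldots,x\dn_n)$ precedes $(y\dn_1,\ldots,y\dn_n)$
lexicographically. Thus $(0,0,0)<_{\rm dec}(-5,1,-5)$.
A member $z$ of a set $S$ is {\em decreasingly minimal} ({\em dec-min}) if no $y\in S$
has $y<_{\rm dec}z$, and $\decmin(S)$ is the set of such members.
With a function $\varphi:\ZZ\to\RR$ we associate
\[
\Phi(x)=\sum_{i=1}^n\varphi(x_i),
\qquad\mbox{and in particular}\qquad
\Phi_c(x)=\sum_{i=1}^n c^{x_i}\quad(c>1).
\]
The set of minimizers of $\Phi$ on $S$ is denoted by $\argmin(\Phi|S)$.

Murota and Tamura \cite{MT25} gave two proofs of the following description of
$\decmin(S)$. Integral convexity is defined in Section~\ref{SCic}. It covers M-convex
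sets (the integer points of integral base polyhedra) and \MM-convex sets (nonempty
intersections of two M-convex sets).

\begin{theorem}[{\cite[Theorem~1.3]{MT25}}]\label{THstruct}
If an integrally convex set $S$ has a dec-min element, then $\decmin(S)$ consists of the
integer points common to a face of the convex hull of $S$ and an integral box with sides
of length at most one.
\end{theorem}

Both proofs obtain the face from a rapidly increasing function, through the next
theorem.

\begin{theorem}[{\cite[Proposition~3.4]{FMII}, \cite[Theorem~2.1]{MT25}}]\label{THrapid}
If $\varphi(k+1)\ge n\varphi(k)>0$ for all $k\in\ZZ$, then
$\argmin(\Phi|S)=\decmin(S)$ for every $S\subseteq\ZZ^n$.
\end{theorem}

On an M-convex set no growth condition is needed.

\begin{theorem}[{\cite{FM22}, \cite[Theorem~3.2]{FMII}}]\label{THm}
If $S$ is M-convex and $\varphi$ is strictly convex, then
$\argmin(\Phi|S)=\decmin(S)$.
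\end{theorem}

This fails for \MM-convex sets, as the square-sum on the set in
\cite[Example~2.1]{FMII} shows. On the other hand, the duality argument in
\cite[Section~3]{MT25} produces a face and a unit box for any strictly convex $\varphi$
whose minimum is attained. The factor $n$ serves only to make this the right box.
We ask how far the box can be from the right one when $n$ is replaced by a smaller
factor, such as the factor $10$ in the worked examples of \cite{MT25}.
For a set $S\subseteq\ZZ^n$ with a dec-min element, put
\[
\err_S(x)=\min\{\|x-z\|_\infty\mid z\in\decmin(S)\}.
\]
Our first theorem gives the exact answer for integer factors $c\ge3$.

\begin{theorem}\label{THint}
Let $c$ be an integer with $3\le c<n$.

\noindent{\rm(1)}
Let $S\subseteq\ZZ^n$ be an integrally convex set with a dec-min element, and let
$\varphi(k+1)\ge c\,\varphi(k)>0$ for all $k\in\ZZ$. Then every $x\in\argmin(\Phi|S)$
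satisfies
\[
\err_S(x)\le\max\Bigl\{1,\Bigl\lfloor\frac{n-1}{c+1}\Bigr\rfloor\Bigr\}.
\]

\noindent{\rm(2)}
Equality holds for some finite integrally convex set $S\subseteq\ZZ^n$ and some
$x\in\argmin(\Phi_c|S)$.
\end{theorem}

For a general real base the answer is less simple. Call a tuple $(a;b_1,\ldots,b_r)$ of
positive integers, of any length, {\em $c$-admissible} if
\begin{equation}\label{adm}
c^{-b_1}+\cdots+c^{-b_r}\ge c^{a-1}.
\end{equation}
The {\em weight} of the tuple is $1/a+1/b_1+\cdots+1/b_r$. Let $\gamma(c)$ be the
infimum of the weights of the $c$-admissible tuples. For instance, $(1;1,1,2)$ is
$c$-admissible for $c\le1+\sqrt2$, so that $\gamma(c)\le7/2$ in this range.

\begin{theorem}\label{THreal}
Let $c>1$ be a real number.

\noindent{\rm(1)}
If $S\subseteq\ZZ^n$ is an integrally convex set with a dec-min element $z$, and
$x\in\argmin(\Phi_c|S)$, then
\begin{align}
\err_S(x)&\le n/\gamma(c),\label{bdall}\\
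|x\dn_k-z\dn_k|&\le k/\gamma(c)+\lceil\log_c n\rceil+1\qquad(k=1,\ldots,n).\label{bdk}
\end{align}

\noindent{\rm(2)}
For every $\varepsilon>0$ and all sufficiently large $n$, there is an \MM-convex set
$S\subseteq\ZZ^n$ with $\decmin(S)=\{z\}$, $\argmin(\Phi_c|S)=\{x\}$, and
\[
\|x-z\|_\infty=x\dn_n-z\dn_n\ge(1/\gamma(c)-\varepsilon)\,n.
\]
\end{theorem}

The error is thus zero on M-convex sets, while on \MM-convex sets it is already
asymptotically as large as integral convexity permits. The sharp coefficient depends on
the base in a singular way.

\begin{theorem}\label{THgamma}
{\rm(1)} For $c\ge2$ we have $c+1\le\gamma(c)\le\lceil c\rceil+1$.

\noindent{\rm(2)} For $c>1$ we have
$\frac19\log_c4-\frac13\le1/\gamma(c)\le\frac19\log_c4+1$.

\noindent{\rm(3)} The function $\gamma$ is continuous and nondecreasing on
$(1,\infty)$. Outside a set of Lebesgue measure zero it is locally constant, with
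rational values.
\end{theorem}

In continuous variables, the closest earlier result that we know is due to Abernethy,
Schapire and Syed \cite[Theorems 7 and 8]{ASS24}. In our sign convention, they showed that
the two largest components of a minimizer of $\sum_ie^{\beta x_i}$ exceed their dec-min
values by at most $(\ln n)/\beta$ on any set. They also showed that no bound of the form
$C(n)/\beta$ holds for the later components, even on line segments. Letting $c$ tend to $1$,
we obtain such a bound for all components on box-TDI polytopes, a class that includes
flow and submodular flow polytopes.

\begin{theorem}\label{THcont}
Let $P\subseteq\RR^n$ be a nonempty integral box-TDI polytope, $z$ its dec-min element,
and $x$ the minimizer of $\sum_ie^{\beta x_i}$ on $P$, where $\beta>0$. Then
\[
\|x-z\|_\infty\le\frac{\ln4}{9}\cdot\frac n\beta,
\qquad
|x\dn_k-z\dn_k|\le\frac{\ln4}{9}\cdot\frac k\beta+\frac{\ln n}{\beta}
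\quad(k=1,\ldots,n).
\]
In neither inequality can $(\ln4)/9$ be replaced by a smaller absolute constant.
\end{theorem}

Without integral convexity the error can be exponential in $n$, even for an
intersection of three M-convex sets. To see this, let ${\rm B}(x,z)$ denote the smallest
box of integer vectors containing $x,z\in\ZZ^n$. The members of a box with prescribed sums
on the blocks of a partition of $N$ form an M-convex set, if there are any. We call this a
{\em partition set}.

\begin{example}\label{EXthree}
We use a standard doubling device. Take integers $r>c>1$ and $m\ge1$. Arrange
$n=2r+4m$ indices in a cycle $C_0$ of length $2r$ and cycles $C_1,\ldots,C_m$ of length
$4$. Let $w$ take the values $2^h$ and $-2^h$ alternately around $C_h$.
The two perfect matchings of each cycle give two partitions of $N$. A third partition has,
for $h=1,\ldots,m$, a block made of two positive indices of $C_{h-1}$ and one negative
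index of $C_h$, and one more block for the remaining indices.
The vectors with sum zero on all blocks of the three partitions are the multiples of $w$.
Hence $S=\{x,z\}$ is an intersection of three partition sets in ${\rm B}(x,z)$ whenever
$z-x=w$.

Let $z$ be $0$ at the $r$ positive indices and at one negative index of $C_0$, and $-K$
elsewhere, where $K$ is a large integer. Then $z\dn_1=0<1\le x\dn_1$, whereas
$\Phi_c(z)-\Phi_c(x)\to(c-1)(r/c-1)>0$ as $K\to\infty$. So $x$ is the only minimizer of
$\Phi_c$, and $\err_S(x)=2^{(n-2r)/4}$.
\finbox
\end{example}

Section~\ref{SCprelim} prepares a decomposition lemma for integrally convex sets.
Section~\ref{SClower} constructs the extremal sets, and Section~\ref{SCupper} uses the
lemma to prove the matching upper bounds. Theorems \ref{THgamma} and \ref{THcont} are
proved in Sections \ref{SCgamma} and \ref{SCcont}.

\section{Preliminaries}
\label{SCprelim}

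\subsection{Integrally convex sets}
\label{SCic}

For $v\in\RR^n$ let ${\rm N}(v)=\{y\in\ZZ^n\mid\|y-v\|_\infty<1\}$. A nonempty set
$S\subseteq\ZZ^n$ is {\em integrally convex} if each point $v$ of its convex hull is a
convex combination of members of $S\cap{\rm N}(v)$; see \cite{FT90,Mdca,MT23}.
Nonempty subsets of a unit cube and \MM-convex sets have this property. It is preserved
when coordinates are deleted (projection) and when constant coordinates are appended.

We write $\ip py=\sum_ip_iy_i$, $y(U)=\sum_{i\in U}y_i$, and
$\supp(y)=\{i\mid y_i\ne0\}$. For $y,z\in S$ let
\[
E(y,z)=\{d\in\{-1,0,1\}^n\setminus\{{\bf0}\}\mid y+d\in S\cap{\rm B}(y,z)\}.
\]
The following standard observation underlies the local optimality criterion of Favati
and Tardella \cite{FT90}.

\begin{lemma}\label{LMcone}
Let $S$ be integrally convex, $y,z\in S$, and $w\in S\cap{\rm B}(y,z)$. Then $w-y$ is a
nonnegative combination of members of $E(y,z)$.
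\end{lemma}

\begin{proof}
We may assume $w\ne y$. The point $v=y+(w-y)/\|w-y\|_\infty$ lies on the segment from
$y$ to $w$, so it is a convex combination of members of $S\cap{\rm N}(v)$. Each of these
lies in ${\rm B}(y,w)\subseteq{\rm B}(y,z)$ and differs from $y$ by a
$\{-1,0,1\}$-vector.
\end{proof}

\subsection{Decomposition with respect to two linear functions}

A vector $d$ is {\em sign-consistent} with $w$ if $d_iw_i>0$ for all $i\in\supp(d)$.
The classical proximity proofs \cite{CGST86,HS90} split the difference of two optima into
sign-consistent pieces, each of which can be added to one optimum and subtracted from the
other. For integrally convex sets we prove a weaker statement that suffices for us.
The proof applies the parametric rule of Gass and Saaty \cite{GS55} inside a box that
shrinks after each move.

\begin{lemma}\label{LMdecomp}
Let $S$ be integrally convex, $x,z\in S$, and $p,q\in\RR^n$. Assume that
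\begin{equation}\label{hyp}
\ip pd\ge0\quad(d\in E(x,z)),\qquad \ip qd>0\quad(d\in E(z,x)).
\end{equation}
Then $z-x=d^1+\cdots+d^M$, where each $d^\nu\in\{-1,0,1\}^n$ is sign-consistent with
$z-x$ and satisfies $\ip p{d^\nu}\ge0>\ip q{d^\nu}$.
\end{lemma}

\begin{proof}
We maintain a point $y\in S\cap{\rm B}(x,z)$ and a number $\tau\ge0$ such that
\begin{equation}\label{inv}
y\mbox{ minimizes }\ip{p+\tau q}{\cdot}\mbox{ on }S\cap{\rm B}(y,z).
\end{equation}
By \eqref{hyp} and Lemma~\ref{LMcone} we can start with $(y,\tau)=(x,0)$.

Suppose $y\ne z$. Lemma~\ref{LMcone} at $z$, together with \eqref{hyp}, gives
$\ip q{z-y}<0$. By Lemma~\ref{LMcone} at $y$, some $d\in E(y,z)$ therefore has
$\ip qd<0$. Let
\[
\tau'=\min\Bigl\{\frac{\ip pd}{-\ip qd}\Bigm| d\in E(y,z),\ \ip qd<0\Bigr\},
\]
and let $d^*$ attain the minimum. By \eqref{inv} we have $\tau'\ge\tau$.
Every $d\in E(y,z)$ satisfies $\ip{p+\tau'q}{d}\ge0$. This follows from the definition of
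$\tau'$ if $\ip qd<0$, and from \eqref{inv} and $\tau'\ge\tau$ otherwise.
By Lemma~\ref{LMcone}, $y$ minimizes $\ip{p+\tau'q}{\cdot}$ on $S\cap{\rm B}(y,z)$.
So does $y'=y+d^*$, because $\ip{p+\tau'q}{d^*}=0$.
As ${\rm B}(y',z)\subseteq{\rm B}(y,z)$, the pair $(y',\tau')$ satisfies \eqref{inv}.

The vector $d^*$ is sign-consistent with $z-y$, hence with $z-x$, and
$\ip p{d^*}=-\tau'\ip q{d^*}\ge0$. Each move decreases $\|z-y\|_1$, so we reach $z$ after
finitely many moves.
\end{proof}

\section{Lower Bound by Construction}
\label{SClower}

This section turns an admissible tuple into a set with a large error.

\begin{proposition}\label{PRlower}
Let $c>1$, let $(a;b_1,\ldots,b_r)$ be a $c$-admissible tuple of weight $\kappa$, and let
$D$ be a positive common multiple of its entries. There are an \MM-convex set in
dimension $\kappa D+r+1$ and an integrally convex set in dimension $\kappa D+1$, both
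finite, each of which has a unique dec-min element $z$ and a unique minimizer $x$ of
$\Phi_c$, with $\|x-z\|_\infty=D$. In the \MM-convex set, moreover, $x\dn_n-z\dn_n=D$.
\end{proposition}

\begin{proof}
Put $b_0=D$ and choose an integer $K$ with $c^{K-2D}\ge r$. Let $N$ be the disjoint union
of sets $U_0,\ldots,U_r,V_0,\ldots,V_r$, and define $x$ and $z$ as follows.
\[
\begin{array}{l|ccc}
 & U_h\ (0\le h\le r) & V_0 & V_h\ (1\le h\le r)\\ \hline
\mbox{size} & D/b_h & D/a & 1\\
\mbox{value of }x & -b_h & a & D-K\\
\mbox{value of }z & 0 & 0 & -K
\end{array}
\]
Then $n=\kappa D+r+1$ and $\|x-z\|_\infty=D$. Since $K\ge2D$, the smallest components of
$x$ and $z$ are $D-K$ and $-K$. Let $S$ consist of the vectors $y\in{\rm B}(x,z)$ for
which there is a number $t$ with
\begin{equation}\label{defS}
(y-x)(U_h)=(x-y)(V_h)=t\qquad(h=0,\ldots,r).
\end{equation}
Here $0\le t\le D$, where $t=0$ holds exactly for $y=x$ and $t=D$ exactly for $y=z$.

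With $V_{r+1}=V_0$, condition \eqref{defS} says that $y-x$ has sum zero on every block of
the two partitions $\{U_h\cup V_h\}_{h=0}^r$ and $\{U_h\cup V_{h+1}\}_{h=0}^r$.
Hence $S$ is the intersection of two partition sets and is \MM-convex.

If $y\in S\setminus\{z\}$, then $y(V_0)=D-t>0$. Thus $y$ has a positive component while
$z$ has none, and $\decmin(S)=\{z\}$. If $y\in S\setminus\{x\}$, the convexity of
$k\mapsto c^k$ gives
\begin{equation}\label{gain}
\Phi_c(y)-\Phi_c(x)\ge
t(c-1)\Bigl[\Bigl(\sum_{h=1}^rc^{-b_h}-c^{a-1}\Bigr)
+\bigl(c^{-D}-rc^{D-K-1}\bigr)\Bigr].
\end{equation}
The first difference in the brackets is nonnegative by \eqref{adm}, and the second is
positive by the choice of $K$. So $\argmin(\Phi_c|S)=\{x\}$.

For the second set, delete the coordinates in $V_1,\ldots,V_r$. The projection is
integrally convex, and the preceding paragraph applies to it with the term $rc^{D-K-1}$
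omitted. The distance $D$ is attained at the single index in $U_0$.
\end{proof}

Appending zero coordinates preserves all the properties in Proposition~\ref{PRlower}.

\begin{proof}[Proof of Theorem~\ref{THint}(2)]
For $n\ge c+2$, take the tuple $(1;1,\ldots,1)$ with $r=c$, which has weight $c+1$, and
take $D=\lfloor(n-1)/(c+1)\rfloor$. Append zero coordinates to the second set of
Proposition~\ref{PRlower}. For $n=c+1$, take $S=\{{\bf0},x\}$ with $x=(1,-1,\ldots,-1)$.
This set lies in a unit cube, $\Phi_c(x)=\Phi_c({\bf0})=c+1$, and $\err_S(x)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THreal}(2)]
We have $\gamma(c)>0$ by Theorem~\ref{THgamma}(2), whose proof does not depend on this
section. Fix a $c$-admissible tuple whose weight $\kappa$ satisfies
$1/\kappa>1/\gamma(c)-\varepsilon$. The largest common multiple $D$ of its entries with
$\kappa D+r+1\le n$ is $n/\kappa-O(1)$. Append zero coordinates to the first set of
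Proposition~\ref{PRlower}.
\end{proof}

\begin{example}
Take $c=10$, the tuple of eleven ones, and $D=2$. The second set of
Proposition~\ref{PRlower} lies in $\ZZ^{23}$, and its members are of three kinds.
\begin{enumerate}
\item For $t=0$ we have $x$, with two components $1$, twenty components $-1$, and one
component $-2$. Here $\Phi_{10}=22.01$.
\item For $t=1$ there are one component $1$, eleven components $0$, and eleven
components $-1$. Here $\Phi_{10}=22.1$.
\item For $t=2$ we have $z={\bf0}$, and $\Phi_{10}=23$.
\end{enumerate}
The dec-min element is the worst member of the set for $\Phi_{10}$. By
Theorems \ref{THrapid} and \ref{THint}, $23$ is the smallest dimension in which
$\Phi_{10}$ has an error of $2$ on an integrally convex set.
\finbox
\end{example}

\section{Matching Upper Bound}
\label{SCupper}

\subsection{Extracting a tuple from each step}

Let $S$ be an integrally convex set with a dec-min element. Assume that
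$\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$ is positive and nondecreasing, as it is in
Theorems \ref{THint} and \ref{THreal}. Fix $x\in\argmin(\Phi|S)$ and choose
$z\in\decmin(S)$ with $\|x-z\|_1$ minimum. Put
\[
N^+=\{i\mid z_i>x_i\},\qquad N^-=\{i\mid z_i<x_i\},\qquad u_i=|z_i-x_i|.
\]
For $i\in N^+\cup N^-$ define a {\em level} $\ell_i$ and a slope $p_i$ by
\begin{equation}\label{defp}
\begin{array}{lll}
\ell_i=z_i-1, & p_i=\Delta\varphi(x_i)=\Delta\varphi(\ell_i-u_i+1) & (i\in N^+),\\[2pt]
\ell_i=z_i, & p_i=\Delta\varphi(x_i-1)=\Delta\varphi(\ell_i+u_i-1) & (i\in N^-),
\end{array}
\end{equation}
and let $q_i=(n+1)^{\ell_i}$. For the other indices put $p_i=q_i=0$.

These vectors satisfy \eqref{hyp}. Indeed, for $d\in E(x,z)$ we have
$\ip pd=\Phi(x+d)-\Phi(x)\ge0$. For $d\in E(z,x)$, the point $z+d$ is closer to $x$ than
$z$ is, and hence is not dec-min. Theorem~\ref{THrapid} then gives
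$n\ip qd=\Phi_{n+1}(z+d)-\Phi_{n+1}(z)>0$.

Let $z-x=d^1+\cdots+d^M$ be the decomposition of Lemma~\ref{LMdecomp}. We call the
vectors $d^\nu$ the {\em steps}. By sign-consistency, an index $i$ lies in the support of
exactly $u_i$ steps. For $H\subseteq N$ and a step $d$, put
$\omega_H(d)=\sum_{i\in H\cap\supp(d)}1/u_i$. Then
\begin{equation}\label{count}
\|x-z\|_\infty\le M,\qquad \sum_{\nu=1}^M\omega_H(d^\nu)\le|H|.
\end{equation}
It remains to bound $\omega_H(d^\nu)$ from below.

Let $d\in\{-1,0,1\}^n$ be sign-consistent with $z-x$ and satisfy $\ip qd<0$. Let $s_\ell$
be the sum of the $d_i$ over the indices of level $\ell$, and let $L(d)$ be the largest
$\ell$ with $s_\ell\ne0$. For every integer $L$ we have
\begin{equation}\label{tail}
\Bigl|\sum_{\ell<L}s_\ell(n+1)^\ell\Bigr|\le n(n+1)^{L-1}<(n+1)^L,
\end{equation}
so $\ip qd<0$ forces $s_{L(d)}\le-1$. Also, by \eqref{defp} and the monotonicity of
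$\Delta\varphi$,
\begin{equation}\label{term}
p_id_i\le\Delta\varphi(\ell_i)\,d_i\qquad(i\in N^+\cup N^-).
\end{equation}

\begin{claim}\label{CLtop}
Let $d$ be as above, $L=L(d)$, and $U=\{i\mid d_i=1,\ \ell_i<L\}$. There is an index $j$
with $d_j=-1$ and $z_j=L$ such that
\begin{equation}\label{top}
\ip pd\le-p_j+\sum_{i:\,\ell_i<L}p_id_i\le-p_j+\sum_{i\in U}p_i.
\end{equation}
Moreover, $p_j=\Delta\varphi(L+u_j-1)$, and $p_i\le\Delta\varphi(L-u_i)$ for $i\in U$.
\end{claim}

\begin{proof}
As $s_L\le-1$, there is $j$ with $d_j=-1$ and $\ell_j=z_j=L$. By \eqref{term}, the terms
$p_id_i$ with $i\ne j$ and $\ell_i\ge L$ have sum at most $\Delta\varphi(L)(s_L+1)\le0$.
This proves \eqref{top}. The last assertion follows from \eqref{defp}, since
$\ell_i+1\le L$ for $i\in U$.
\end{proof}

A step $d$ satisfies $\ip pd\ge0$. Hence its support contains an index $j$ and a set
$U\not\ni j$ such that, for some integer $L$,
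\begin{equation}\label{key}
\sum_{i\in U}\Delta\varphi(L-u_i)\ge\Delta\varphi(L+u_j-1).
\end{equation}

\subsection{Bounding the distance}

\begin{proof}[Proof of \eqref{bdall}]
For $\varphi(k)=c^k$, inequality \eqref{key} says that the tuple $(u_j;(u_i)_{i\in U})$
is $c$-admissible. Thus $\omega_N(d)\ge\gamma(c)$ for every step $d$, and \eqref{count}
gives $\|x-z\|_\infty\le M\le n/\gamma(c)$.
\end{proof}

The hypothesis of Theorem~\ref{THint} concerns the values of $\varphi$ and not its
slopes, so one more estimate is needed there.

\begin{lemma}\label{LMint}
Let $c\ge3$ be an integer and $\varphi(k+1)\ge c\,\varphi(k)>0$ for all $k$. Let
$L\in\ZZ$, and let $a,b_1,\ldots,b_r$ be positive integers with
$\sum_i\Delta\varphi(L-b_i)\ge\Delta\varphi(L+a-1)$. Then the tuple $(a;b_1,\ldots,b_r)$
has weight at least $c+1$, with equality only if all its entries are $1$.
\end{lemma}

\begin{proof}
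Normalize $\varphi(L)=1$, so that $f=\varphi(L-1)$ satisfies $0<f\le1/3$. Let
$\sigma=\sum_i1/b_i$, and let $m$ be the number of $i$ with $b_i=1$. For $b\ge2$ we have
\[
\Delta\varphi(L-b)<\varphi(L-b+1)\le c^{2-b}f\le2f/b.
\]
Since $\Delta\varphi(L+a-1)\ge(c-1)c^{a-1}$, it follows that
\begin{equation}\label{sig}
(c-1)c^{a-1}\le m(1-f)+2(\sigma-m)f,
\end{equation}
with strict inequality if $\sigma>m$. The right-hand side is at most $\sigma$. If
$a\ge2$, we obtain $\sigma\ge c(c-1)>c+1$.

Now let $a=1$ and $\sigma\le c$. It suffices to show $m\ge c$, for then $\sigma=m=c$.
Suppose $m\le c-1$. Then $\sigma>m$ or $\sigma<c$, and in both cases \eqref{sig} yields
\[
c-1<m(1-3f)+2cf\le(c-1)(1-3f)+2cf=c-1-(c-3)f,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THint}(1)]
Let $D=\|x-z\|_\infty$. We may assume $D\ge2$. By \eqref{key} and Lemma~\ref{LMint},
every step $d$ has $\omega_N(d)\ge c+1$, and equality requires $u_i=1$ for all
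$i\in\supp(d)$. Some step contains an index with $u_i=D\ge2$ in its support. Therefore
\eqref{count} gives $n>M(c+1)\ge D(c+1)$, that is, $D\le(n-1)/(c+1)$.
\end{proof}

\subsection{Bounding the $k$th largest component}

We prove \eqref{bdk}. All dec-min elements have the same sorted components, so we may use
the element $z$ chosen above. Rescale $\varphi$ so that $\Delta\varphi(\ell)=c^\ell$. Put
\[
t=\min\{x\dn_k,z\dn_k\},\qquad \delta=|x\dn_k-z\dn_k|,\qquad
b=\delta-1-\lceil\log_cn\rceil.
\]
We must show $b\le k/\gamma(c)$, and may assume $b\ge1$. Note that
\begin{equation}\label{small}
nc^t\le c^{t+\delta-1-b}.
\end{equation}
Let $H=\{i\mid z_i>t\}$ if $z\dn_k=t$, and $H=\{i\mid x_i>t\}$ if $x\dn_k=t$. In both
cases $|H|\le k-1$, and every $i\in N^+\setminus H$ has $x_i\le t$ and hence
$p_i\le c^t$. The other one of the two vectors has $k$ components that are at least
$t+\delta$. Let $h\notin H$ be the index of one of them. Then $u_h\ge\delta\ge b$.

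\begin{claim}\label{CLk}
Every step $d$ with $d_h\ne0$ satisfies $\omega_H(d)\ge\gamma(c)-1/b$.
\end{claim}

\begin{proof}
{\bf Case 1:} $z\dn_k=t$. Here $h\in N^-$, $\ell_h\le t$, and
$p_h\ge c^{t+\delta-1}>nc^t$. Suppose $L(d)\le t$. By \eqref{term}, the terms of $\ip pd$
of level above $t$ have a nonpositive sum, and the positive terms of level at most $t$
have sum at most $nc^t$. Together with the term $-p_h$ this gives $\ip pd<0$, a
contradiction. So $L(d)>t$, and the index $j$ of Claim~\ref{CLtop} belongs to $H$.
The middle expression in \eqref{top} contains the term $-p_h$, which outweighs the terms
with $i\in U\setminus H$. Hence $p_j\le\sum_{i\in U\cap H}p_i$, and the tuple
$(u_j;(u_i)_{i\in U\cap H})$ is $c$-admissible. Thus $\omega_H(d)\ge\gamma(c)$.

{\bf Case 2:} $x\dn_k=t$. Here $h\in N^+$ and $\ell_h\ge t+\delta-1$. Let $d'$ arise from
$d$ by setting the $h$th component to zero. Then $\ip q{d'}<-(n+1)^{\ell_h}$, so
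$L=L(d')\ge\ell_h$ by \eqref{tail}. Apply Claim~\ref{CLtop} to $d'$. We have $j\in H$,
since $x_j>z_j=L\ge t$. The index $h$ and the members of $U\setminus H$ are distinct
elements of $N^+\setminus H$. By \eqref{top} and \eqref{small},
\[
0\le p_h+\ip p{d'}\le-p_j+\sum_{i\in U\cap H}p_i+nc^t
\le c^L\Bigl(-c^{u_j-1}+\sum_{i\in U\cap H}c^{-u_i}+c^{-b}\Bigr).
\]
So the tuple $(u_j;(u_i)_{i\in U\cap H},b)$ is $c$-admissible, and
$\omega_H(d)+1/b\ge\gamma(c)$.
\end{proof}

Summing Claim~\ref{CLk} over $b$ of the $u_h$ steps that contain $h$, and using
\eqref{count}, we obtain $b\gamma(c)-1\le|H|\le k-1$. This proves \eqref{bdk} and
completes the proof of Theorem~\ref{THreal}.

\section{The Function $\gamma$}
\label{SCgamma}

\subsection{Estimating its values}

\begin{proof}[Proof of Theorem~\ref{THgamma}(1)]
The tuple $(1;1,\ldots,1)$ with $r=\lceil c\rceil$ gives the upper bound. For $c\ge2$ we
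have $1/b\ge c^{1-b}$ for all positive integers $b$. Hence a $c$-admissible tuple has
weight at least $1/a+c^a\ge c+1$.
\end{proof}

Small bases are governed by the following inequality.

\begin{lemma}\label{LMreal}
If positive reals $\xi,\eta_1,\ldots,\eta_r$ satisfy $\sum_ie^{-\eta_i}\ge e^\xi$, then
\[
\frac1\xi+\sum_{i=1}^r\frac1{\eta_i}\ge\frac9{\ln4}.
\]
\end{lemma}

\begin{proof}
Let $m$ be the number of $i$ with $\eta_i\le2$. Put $s=4$ if $m\le4$ and $s=5$ otherwise,
and define
\[
\xi_*=\frac{\ln s}{1+\sqrt s},\qquad \eta_*=\sqrt s\,\xi_*,\qquad
\lambda=\frac{e^{\eta_*}}{\eta_*^2}=\frac{e^{-\xi_*}}{\xi_*^2}.
\]
The pair $(\eta_*,\lambda)$ equals $(0.92\ldots,2.95\ldots)$ for $s=4$ and
$(1.11\ldots,2.45\ldots)$ for $s=5$.

The convex function $f(v)=1/v+\lambda e^v$ on $(0,\infty)$ has its minimum at $\xi_*$.
Let $g(v)=1/v-\lambda e^{-v}$, so that $g'(v)=e^{-v}(\lambda-e^v/v^2)$. As $e^v/v^2$
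decreases on $(0,2]$, the minimum of $g$ on $(0,2]$ is
$g(\eta_*)=(\eta_*-1)/\eta_*^2$. This is negative for $s=4$ and positive for $s=5$, so
$m\,g(\eta_*)\ge s\,g(\eta_*)$ in both cases. For $v>2$ we have $e^v/v>e^2/2>\lambda$,
and hence $g(v)>0$. Using the hypothesis and $e^{\xi_*}=se^{-\eta_*}$, we obtain
\[
\frac1\xi+\sum_i\frac1{\eta_i}\ge f(\xi)+\sum_ig(\eta_i)
\ge f(\xi_*)+s\,g(\eta_*)=\frac1{\xi_*}+\frac s{\eta_*}=\frac{(1+\sqrt s)^2}{\ln s}.
\]
The last expression is $9/\ln4=6.49\ldots$ for $s=4$ and $6.50\ldots$ for $s=5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THgamma}(2)]
Consider a $c$-admissible tuple of weight $\kappa$. We show
$1/\kappa\le\frac19\log_c4+1$, and may assume $\kappa<1$, so that $a\ge2$.
Lemma~\ref{LMreal} with $\xi=(a-1)\ln c$ and $\eta_i=b_i\ln c$ gives
\[
\frac9{\log_c4}\le\frac1{a-1}+\sum_i\frac1{b_i}\le\frac{\kappa}{1-1/a}
\le\frac\kappa{1-\kappa},
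\]
which is the required inequality. For the other bound, let
$a=\lfloor\frac13\log_c4\rfloor$. If $a\ge1$, the tuple $(a;2a,2a,2a,2a)$ is
$c$-admissible and has weight $3/a$. So in all cases
$1/\gamma(c)\ge a/3\ge\frac19\log_c4-\frac13$.
\end{proof}

\subsection{The staircase property}

We prove Theorem~\ref{THgamma}(3). Describe a tuple by $a$ and the multiplicities
$m_b=|\{i\mid b_i=b\}|$. Then \eqref{adm} reads
\[
G(c)=\sum_{b\ge1}m_b\,c^{-(a+b-1)}\ge1.
\]
As $G$ decreases in $c$, the function $\gamma$ is nondecreasing.

Fix an interval $I=[c_0,c_1]$ with $c_0>1$ and put $\Gamma=\gamma(c_1)+1$. On $I$ we need
only consider tuples of weight at most $\Gamma$ that are $c_0$-admissible. They satisfy
$m_b\le\Gamma b$, and hence $c_0^{a-1}\le\sum_b\Gamma b\,c_0^{-b}<\infty$. So there are
constants $\bar a$ and $\Lambda$, depending only on $I$, such that $a\le\bar a$ and
$|G'|\le\Lambda$ on $I$ for all these tuples.

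Let $b$ be a positive integer, and let $c,c'\in I$ satisfy
$0\le c'-c\le c_1^{-(\bar a+b)}/\Lambda$. Appending the entry $b$ to one of our
$c$-admissible tuples makes it $c'$-admissible. Hence
$\gamma(c)\le\gamma(c')\le\gamma(c)+1/b$, and $\gamma$ is continuous.

\begin{claim}
The set $Z=\{c\in I\mid\gamma(c)\mbox{ is irrational}\}$ has measure zero.
\end{claim}

\begin{proof}
Choose $\varepsilon>0$ so small that
$\bar a\binom{T+\lfloor\varepsilon T\rfloor}{T}\le c_0^{T/2}$ for all large integers $T$.
Let $G_T$ denote the part of the sum $G$ with $b\le T$, and put
$\theta_T=\sum_{b>T}\Gamma b\,c_0^{-b}=O(Tc_0^{-T})$. Let $Z_T$ be the set of $c\in I$
such that
\begin{equation}\label{near}
1-\theta_T\le G_T(c)\le1
\end{equation}
for some positive integer $a\le\bar a$ and some nonnegative integers $m_1,\ldots,m_T$
with sum at most $\varepsilon T$. For fixed $(a,m_1,\ldots,m_T)$ the function $cG_T(c)$
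is nonincreasing. Two solutions $c<c'$ of \eqref{near} therefore satisfy
$c'(1-\theta_T)\le c$, and so $c'-c\le c_1\theta_T$. For large $T$ the measure of $Z_T$ is
thus at most $c_0^{T/2}c_1\theta_T$, which tends to zero. It suffices to show that each
$c\in Z$ lies in $Z_T$ for all large $T$.

Take $c$-admissible tuples with weights tending to $\gamma(c)$. After passing to a
diagonal subsequence, $a$ and each $m_b$ are eventually constant. The limit values satisfy
$1/a+\sum_bm_b/b\le\gamma(c)$, and $G_T(c)\ge1-\theta_T$ for every $T$.
If $G_T(c)\ge1$ for some $T$, a finite tuple attains $\gamma(c)$, which is then rational.
So \eqref{near} holds for all $T$. Finally, the convergence of $\sum_bm_b/b$ implies
$m_1+\cdots+m_T=o(T)$. Hence $c\in Z_T$ for all large $T$.
\end{proof}

By monotonicity, each rational value of $\gamma$ is taken on an interval. Every point of
$I$ outside $Z$, apart from the countably many end points of these intervals, lies in the
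interior of one of them. This completes the proof of Theorem~\ref{THgamma}.

\section{Continuous Variables}
\label{SCcont}

We prove Theorem~\ref{THcont}, using two known facts about box-TDI polyhedra.
First, if $P$ is an integral box-TDI polytope and $\alpha$ is a positive integer, then
$S_\alpha=\alpha P\cap\ZZ^n$ is integrally convex, with convex hull $\alpha P$
(Chervet, Grappe and Robert \cite{CGR21}; see \cite[Propositions 2.7 and 2.8]{MT23}).
Second, the convex hull of an \MM-convex set is an integral box-TDI polyhedron
\cite[Proposition~2.10]{MT23}. We also use an elementary observation: if $v$ and $w$ agree
outside a nonempty set $J$ and $\max_{i\in J}v_i<\max_{i\in J}w_i$, then
$v<_{\rm dec}w$.

By the first fact, for each $y\in P$ there are points $y^\alpha\in S_\alpha$ with
$y^\alpha/\alpha\to y$ as $\alpha\to\infty$. Let $x^\alpha$ minimize $\Phi_c$ on
$S_\alpha$ for $c=e^{\beta/\alpha}$. Every limit point of $x^\alpha/\alpha$ then minimizes
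the strictly convex function $\sum_ie^{\beta y_i}$ on $P$, so $x^\alpha/\alpha\to x$.
By Theorems \ref{THreal}(1) and \ref{THgamma}(2), there is
$z^\alpha\in\decmin(S_\alpha)$ with
\[
\|x^\alpha-z^\alpha\|_\infty\le n\Bigl(\frac{\alpha\ln4}{9\beta}+1\Bigr),\qquad
|x^\alpha\dn_k-z^\alpha\dn_k|\le k\Bigl(\frac{\alpha\ln4}{9\beta}+1\Bigr)
+\frac{\alpha\ln n}{\beta}+2.
\]
After division by $\alpha$, the two bounds of the theorem follow from the next claim.

\begin{claim}
Every limit point $z$ of $z^\alpha/\alpha$ satisfies $z<_{\rm dec}y$ for all
$y\in P\setminus\{z\}$.
\end{claim}

\begin{proof}
Pass to a subsequence along which $z^\alpha/\alpha\to z$, the sign pattern of
$y^\alpha-z^\alpha$ is constant, and the set $E=E(z^\alpha,y^\alpha)$, formed in
$S_\alpha$, is constant. The cone generated by $E$ is closed, so by Lemma~\ref{LMcone} the
vector $y-z$ is a positive combination of the members of some $E'\subseteq E$. No
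cancellation occurs, so these members are sign-consistent with $y-z$.

Let $J=\supp(y-z)$, and let $j$ maximize $z_j$ over $J$. It suffices to find $i\in J$
with $y_i>z_j$. If $y_j>z_j$, take $i=j$. Otherwise some $d\in E'$ has $d_j=-1$. Since
$z^\alpha$ is dec-min and $z^\alpha+d\in S_\alpha$, the observation above, applied to
$\supp(d)$, yields an index $i$ with $d_i=1$ and $z^\alpha_i+1\ge z^\alpha_j$. One such
$i$ occurs for infinitely many $\alpha$, and it satisfies $y_i>z_i\ge z_j$.
\end{proof}

For sharpness, take $c=4^{1/3}$, $\beta=\ln c$, the tuple $(1;2,2,2,2)$, and an even $D$.
Let $P$ be the convex hull of the \MM-convex set in Proposition~\ref{PRlower}, with its
points $x$ and $z$. Here $n=3D+5$. Each $y\in P$ satisfies \eqref{defS} with a real
$t\in[0,D]$, and $z$ is dec-min in $P$ for the same reason as before. The gradient
inequality gives
\[
\sum_ie^{\beta y_i}-\sum_ie^{\beta x_i}
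\ge t\beta\bigl[(4c^{-2}-c)+(c^{-D}-4c^{D-K})\bigr]\ge0,
\]
so $x$ is the minimizer on $P$. Finally,
\[
\|x-z\|_\infty=x\dn_n-z\dn_n=D=\frac{\ln4}{9}\cdot\frac{n-5}{\beta}.
\]
Letting $D\to\infty$ completes the proof of Theorem~\ref{THcont}.

\end{document}
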